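# Inference of liveness properties from existential prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite string is an existential positive (negative) prefix of an ω-language when some infinite continuation of it is accepted (rejected). De la Higuera and Janodet proved that the ω-regular languages cannot be identified from such prefixes, and asked what can. We show that all of them, liveness properties included, can be learned when the prefixes are cut from the runs of an unknown finite-state stochastic system. For a Büchi automaton with $n$ states and a system with $s$ hidden states, $O((n^2+\log s+\log(1/\varepsilon\delta))/\varepsilon)$ labelled runs suffice, whatever the transition probabilities. This is optimal up to the term $\log(1/\varepsilon)$. For arbitrary distributions, we characterize the classes that can be learned and predicted from prefixes by a topological dimension, which determines their sample complexity up to a constant factor. Among ω-regular languages, the frontier is the class of weak languages. Finally, in the original setting of identification in the limit, we give a polynomial-time algorithm that identifies every ω-regular language equal to the closure of its interior.

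*MSC:* 68Q32; 68Q45; 60J10

*Keywords:* Infinite string languages; Grammatical inference; Liveness; PAC learning; Identification in the limit

## 1. Introduction

Grammatical inference seeks to build automata from examples. Automata on infinite strings are an attractive target, because they specify reactive systems, and users find it easier to exhibit good and bad behaviors than to write a specification. A behavior is infinite, however, and any record of it is finite.

Consider a server which must eventually answer every request. A user supplies executions and says of each whether it is good or bad, but only its beginning is logged. The label concerns the whole execution, so the log is merely an *existential* prefix: it has at least one continuation with that label. Every finite log of the server has both good and bad continuations. Taken alone, no example says anything about the specification.

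Most work on the inference of ω-languages avoids this difficulty by using ultimately periodic strings $uv^\omega$, given in full. This is so for the query algorithm of Maler and Pnueli [17] and for the passive algorithms of [4,7,16]. De la Higuera and Janodet [11] argued that experimental data consists of prefixes. They proved that the ω-regular languages are not identifiable from prefixes, and that safe languages are, provided that *all* continuations of each negative prefix are bad. They left open the case where both kinds of prefixes are existential.

Liveness raises a similar difficulty in the study of stochastic systems. Statistical model checking uses a known lower bound on the transition probabilities [9]. The black-box tests of Esparza and Grande [14] need no such knowledge, but their cost depends on these probabilities. In reinforcement learning, only those temporal objectives that are decided within a finite horizon admit sample bounds independent of the probabilities [24]. In each case, an observer cannot tell whether it has waited long enough.

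Our main result is that a few labels resolve this. The learner reads its examples until some automaton, judged on the second half of each prefix, explains all the labels. The danger is that this happens too early, by chance. We control it by proving that, on a finite Markov chain, the expected number of changes of such a judgment is bounded in terms of the number of states alone. The number of examples is then logarithmic in the size of the system, so it is linear in the number of bits of its memory. Looking at the second half of a prefix is an idea from [14]. To our knowledge, the bound on the number of changes is new.

We also determine what can be learned with no assumption on the system. When examples are seen in full, the answer is given by the Vapnik–Chervonenkis (VC) dimension [6]. Ackerman et al. [1] gave sufficient conditions for computable learning from examples known through approximations. On discrete domains, computable learnability has been related to an effective VC dimension [12,20]. We introduce a topological counterpart, the prefix dimension, and prove that it gives the exact order of the sample complexity.

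Section 2 contains the definitions concerning languages and sources, and Section 3 those concerning learning. In Section 4 we prove the results on finite-state sources, then those on arbitrary distributions. In Section 5 we answer the question of [11] under its original criteria.

## 2. Definitions

### 2.1. Strings and ω-languages

The alphabet $\Sigma$ is fixed and contains two distinct letters $a$ and $b$. Constants in bounds on automata may depend on $\Sigma$. The prefix of length $t$ of $w\in\Sigma^\omega$ is written $w[t]$. We identify a language $L$ with its indicator function, so that $L(w)\in\{0,1\}$. All ω-languages and distributions are Borel.

The *cylinder of depth $t$* around $x\in(\Sigma^\omega)^k$ is the set of tuples $x'$ with $x'_i[t]=x_i[t]$ for all $i$. Any two cylinders are nested or disjoint. They generate a compact metrizable topology, whose closure operator is written $\mathrm{cl}$.

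A language is *safe* if it is closed. It is *finitary* if, for some $t$, membership of $w$ depends only on $w[t]$. By compactness, the finitary languages are exactly those for which membership of every string is decided after finitely many letters. They are safe and ω-regular.

### 2.2. Automata on infinite strings

A Büchi automaton, possibly non-deterministic, accepts a string when some run on it visits a marked state infinitely often. For $n\ge2$, let $\mathrm{Reg}_n$ be the class of languages recognized by Büchi automata with at most $n$ states. It has $2^{O(n^2)}$ members.

A *deterministic parity automaton* (dpa) is a complete deterministic automaton whose states carry integers, called priorities. It accepts when the least priority seen infinitely often is even. A Büchi automaton with $n$ states can be effectively converted into a dpa with $2^{O(n\log n)}$ states [19].

A dpa is *weak* if its priorities are constant on each strongly connected component. A language is weak if some weak dpa recognizes it. Safe ω-regular languages are weak, whereas the set of strings with infinitely many $a$ is not. The following fact is classical [23].

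**Proposition 1.** *Let $A$ be a dpa recognizing $L$. If $L$ is weak, the priorities of $A$ can be changed so that $A$ becomes weak and still recognizes $L$. Otherwise there are a string $u$ and non-empty strings $v_0,v_1$ such that*

$$L(u\,z\,v_c^\omega)=c\qquad\text{for all } z\in\{v_0,v_1\}^*,\ c\in\{0,1\}.\tag{1}$$

**Proof.** Call a loop accepting if its least priority is even. If some reachable state has a rejecting loop $v_0$ and an accepting loop $v_1$, then (1) holds. In that case, reading $u$ and then alternately long enough powers of $v_0$ and $v_1$ makes any dpa for $L$ change priority infinitely often. So $L$ is not weak.

Otherwise, all loops in a reachable component have the same status, namely that of a loop through all its states. The states visited infinitely often by a run are the states of a loop. We may therefore give each component priority 0 or 1 according to its status. □

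**Definition 2.** Let $q_0,q_1,\dots$ be the run of a dpa $A$ on $w$. The *verdict* $A_t(w)$ is 1 if the least priority of $q_t,\dots,q_{2t}$ is even, and 0 otherwise.

Each $A_t$ is a finitary language.

### 2.3. Finite-state sources

A *source* is a finite Markov chain, with any initial distribution, in which each state carries a letter. A run of the chain emits an infinite string. Several states may carry the same letter, so the states are hidden.

Let $\mathbb D_s$ be the set of finite mixtures of distributions emitted by sources with at most $s$ states. Thus different examples may come from different systems. The number of systems is not bounded, and the transition probabilities may be arbitrarily small.

## 3. Learning from existential prefixes

### 3.1. Approximate learning

We adapt Valiant's criterion [21].

**Definition 3.** A *prefix learner* with $m$ examples receives the labels $y_1,\dots,y_m$ of infinite strings $w_1,\dots,w_m$. In round $t=0,1,\dots$ it sees $w_1[t],\dots,w_m[t]$. It then either continues, or stops and returns a language $H$. It may toss coins.

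It *$(\varepsilon,\delta)$-learns* a class $\mathbb L$ under a family $\mathbb D$ of distributions if the following holds for all $L\in\mathbb L$ and $D\in\mathbb D$. When the $w_i$ are drawn independently from $D$ and $y_i=L(w_i)$, with probability at least $1-\delta$ it stops and returns $H$ with $D(H\ne L)\le\varepsilon$.

The learner only sees existential prefixes, but its error is measured against the labels of the infinite strings. We assume throughout that $0<\varepsilon,\delta\le1/16$.

### 3.2. Identification in the limit

In the next two criteria, the learner has no control over the length of the prefixes.

**Definition 4.** An algorithm *identifies $\mathbb L$ from random prefixes* if the following holds for every $L\in\mathbb L$, every source $D$ and every fixed unbounded sequence of lengths $\ell_1,\ell_2,\dots$. On the data $(w_i[\ell_i],L(w_i))$, with the $w_i$ drawn independently from $D$, its outputs converge with probability one to a Büchi automaton whose language $H$ satisfies $D(H\ne L)=0$.

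Languages that differ on a null set produce the same data, so no more can be required.

**Definition 5** ([10,11]). A sample $\langle S_+,S_-\rangle$ is a pair of finite sets of finite strings. Its size is their total length. It is *consistent* with $L$ if each string of $S_+$ has a continuation in $L$ and each string of $S_-$ has one outside $L$. The two sets may overlap. A consistent sample is *characteristic* for $L$ and an algorithm if the algorithm returns a representation of $L$ on every sample that contains it and is consistent with $L$.

An algorithm with a characteristic sample for each language of a class identifies this class in the limit from any complete presentation of existential prefixes.

### 3.3. The prefix dimension

Fix a class $\mathbb L$. For $y\in\{0,1\}^k$, let

$$R_y=\{x\in(\Sigma^\omega)^k\mid \text{some } L\in\mathbb L \text{ satisfies } L(x_i)=y_i \text{ for all } i\}.$$

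For sequences of distinct labellings, define closed sets by

$$W(\,)=(\Sigma^\omega)^k,\qquad W(y^1,\dots,y^r)=\mathrm{cl}\bigl(R_{y^1}\cap W(y^2,\dots,y^r)\bigr).$$

**Definition 6.** The *prefix dimension* of $\mathbb L$ is the supremum of the integers $k$ such that $W(\pi)\neq\emptyset$ for some enumeration $\pi$ of $\{0,1\}^k$.

The nested closures are modelled on Hausdorff's residues. They say that $k$ strings can be revealed so as to appear to have a first labelling for as long as one wishes, then a second, and so on through all $2^k$ labellings. The VC dimension asks for one tuple lying in all the $R_y$, so it is at most the prefix dimension.

**Example 7.** Let $F_1,F_2,\dots$ enumerate the finite subsets of $\Sigma^*$, and put $L_i=F_i(a^ib)^\omega$. These languages are safe and pairwise disjoint, so their class has VC dimension 1. Given any prefixes and labels, let $F_i$ be the set of positive prefixes. Continue these by $(a^ib)^\omega$ and the negative ones by $a^\omega$. This shows that every $R_y$ is dense, so the prefix dimension is infinite.

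## 4. Results

We first establish three lemmas. We then show that every ω-regular language can be learned from a finite-state source, and finally determine what remains possible for arbitrary distributions.

### 4.1. General properties

The first lemma bounds how often a Markov chain stays away from a state for as long as it has already been running.

**Lemma 8.** *Let $(Y_t)_{t\ge0}$ be a Markov chain with $S$ states, and let $q$ be a state. Then*

$$\sum_{t\ge0}\Pr[\,Y_t=q\text{ and }Y_i\ne q\text{ for all }t<i\le2t\,]\le16S.$$

**Proof.** Let $P$ be the transition matrix and $p_t=P^t(q,q)$. Let $r_t$ be the probability that the chain started at $q$ does not return to $q$ at times $1,\dots,t$. Given that the first visit to $q$ occurs at time $\tau$, the sum equals $\sum_t p_tr_{\tau+t}$. Since $r_t$ is non-increasing, it suffices to bound $\sum_tp_tr_t$.

For $0<z<1$, put $G(z)=\sum_tp_tz^t$ and $T(z)=\sum_tr_tz^t$. Decomposing at the last visit to $q$ gives $\sum_{j\le t}p_jr_{t-j}=1$, that is, $GT=1/(1-z)$. Write $z=1/(1+x)$ with $x>0$, so that $-x\frac{d}{dx}=z(1-z)\frac d{dz}$. Define

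$$\sigma=-x\frac d{dx}\ln(zG)=(1-z)\frac{(zG)'}{G},$$

where primes denote derivatives in $z$. The logarithmic derivative of $zGT=z/(1-z)$ gives $1-\sigma=z(1-z)T'/T$. We estimate in two ways the integral

$$J=\int_0^\infty\sigma(1-\sigma)\frac{dx}x=\int_0^1(1-z)^2(zG)'\,T'\,dz .$$

Integrating term by term,

$$J=\sum_{t\ge0}\sum_{i\ge1}\frac{2(t+1)\,i\,p_tr_i}{(t+i)(t+i+1)(t+i+2)}.$$

Keep only the terms with $1\le i\le t$. For these, $r_i\ge r_t$ and the denominator is at most $2t(2t+1)(2t+2)$. Hence

$$J\ge\sum_{t\ge1}\frac{t+1}{4(2t+1)}\,p_tr_t\ge\frac18\sum_{t\ge1}p_tr_t.\tag{2}$$

On the other hand, $zG$ is the $(q,q)$ entry of $(xI+I-P)^{-1}$. By Cramer's rule it equals $f_1(x)/f_0(x)$, where $f_0=\det(xI+I-P)$ and $f_1$ is the same determinant without row and column $q$. These polynomials are monic, of degrees $S$ and $S-1$ respectively.

Their coefficients are sums of principal minors of $I-P$, and these minors are non-negative. Indeed, a principal submatrix $Q$ of $P$ has spectral radius at most 1, so $\det(\xi I-Q)>0$ for all $\xi>1$.

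For each $x$ we may thus define independent integer random variables $K_0,K_1$, with $\Pr[K_j=k]$ proportional to the term of degree $k$ in $f_j(x)$. Differentiation gives

$$\mathrm E\,K_j=x\frac d{dx}\ln f_j,\qquad \mathrm{Var}\,K_j=x\frac d{dx}\mathrm E\,K_j .$$

In particular, $\sigma$ is the mean of $K_0-K_1$. Every integer is at most its square, so

$$\sigma-\sigma^2\le\mathrm{Var}(K_0-K_1)=x\frac d{dx}\,\mathrm E(K_0+K_1).$$

As $\mathrm E(K_0+K_1)$ stays between 0 and $2S-1$, we get $J\le2S-1$. With (2), this yields $\sum_{t\ge0}p_tr_t\le1+8(2S-1)\le16S$. □

The second lemma expresses the prefix dimension in terms of open sets.

**Lemma 9.** *For each $k$, the following are equivalent:*

1. *$W(\pi)\ne\emptyset$ for some enumeration $\pi$ of $\{0,1\}^k$;*
2. *every family of open sets $U_y\supseteq R_y$, $y\in\{0,1\}^k$, has a common point.*

**Proof.** (1)⇒(2). If an open set $O$ meets $W(y^1,\dots,y^r)$, it meets $R_{y^1}\cap W(y^2,\dots,y^r)$. So the open set $O\cap U_{y^1}$ meets $W(y^2,\dots,y^r)$. Start with the whole space and iterate along $\pi$.

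(2)⇒(1). There are finitely many sets $W(\cdot)$, all closed. For each $x$, choose a cylinder $B(x)$ around $x$ which avoids all those that do not contain $x$. Put $U_y=\bigcup_{x\in R_y}B(x)$.

A common point of these sets lies in one such cylinder for each $y$, and these cylinders are nested. So there are an enumeration $y^1,\dots,y^r$ and points $x^i\in R_{y^i}$ with $B(x^1)\supseteq\dots\supseteq B(x^r)$.

We show by downward induction that $x^i\in W(y^i,\dots,y^r)$. This is clear for $i=r$. If it holds for $i+1$, then $B(x^i)$ meets $W(y^{i+1},\dots,y^r)$ at $x^{i+1}$. By the choice of $B(x^i)$, this set contains $x^i$. Since $x^i\in R_{y^i}$, the claim follows. □

The third lemma is the classical lower bound of [6,13], in the form we need.

**Lemma 10.** *Let $k\ge2$ and $\varepsilon m\le\max\{(k-1)/32,\ \ln(1/\delta)/8\}$. There is a distribution $p$ on $\{1,\dots,k\}$ with the following property. Any rule that guesses $y\in\{0,1\}^k$ from $m$ labelled draws fails, for some $y$, to reach error at most $\varepsilon$ with probability at least $2\delta$.*

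**Proof.** Choose $y$ uniformly. If $\varepsilon m\le(k-1)/32$, spread a mass $8\varepsilon$ evenly over $k-1$ points. By Markov's inequality, with probability at least $1/2$ at least half of them are not drawn. With conditional probability at least $1/2$, the guess is wrong on at least half of the undrawn ones. The error is then at least $2\varepsilon$.

If $\varepsilon m\le\ln(1/\delta)/8$, give mass $2\varepsilon$ to one point. It is missed with probability at least $e^{-4\varepsilon m}\ge\sqrt\delta\ge4\delta$, and is then guessed correctly with probability at most $1/2$. □

### 4.2. On the inference of ω-regular languages from finite-state sources

**Theorem 11.** *Algorithm 1 $(\varepsilon,\delta)$-learns $\mathrm{Reg}_n$ under $\mathbb D_s$ with*

$$m=O\!\left(\frac{n^2+\log s+\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right)$$

*examples. For $s\ge n\ge5$, every prefix learner needs $\Omega((n^2+\log s+\log(1/\delta))/\varepsilon)$ examples.*

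**Algorithm 1.** SecondHalf

```
Input:  n, labels y_1,...,y_m, growing prefixes of w_1,...,w_m
Output: a finitary language

convert each Büchi automaton with at most n states into a dpa
for t = 0, 1, 2, ... do
    read w_1[2t],...,w_m[2t]
    for each of these dpa A do
        if A_t(w_i) = y_i for all i then return A_t
```

The algorithm tests infinitely many hypotheses on one finite sample. The next proposition shows that few of them are really different.

**Proposition 12.** *Let $A$ be a dpa with $N$ states recognizing $L$.*

1. *For $D\in\mathbb D_s$, we have $\sum_tD(A_t\ne A_{t+1})\le33(sN)^2$, and $A_t(w)$ converges to $L(w)$ for $D$-almost every $w$.*
2. *If $A$ is weak, then for every $w$ the sequence $A_t(w)$ changes at most $2N$ times and converges to $L(w)$.*

**Proof.** (1) By linearity we may assume that $D$ is a single source. Let $Y_t$ be the pair formed by the state of $A$ after $t$ letters and the state of the source that emits the next letter. This is a Markov chain with $S\le sN$ states. The verdict $A_t$ is a function of the set $Z_t=\{Y_t,\dots,Y_{2t}\}$.

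If $q\in Z_t\setminus Z_{t+1}$, then $Y_t=q$ and $q$ is not visited at times $t+1,\dots,2t$. By Lemma 8, the expected number of times that $q$ leaves the set is at most $16S$. Entries and exits alternate, so the expected number of changes of $Z_t$ is at most $S(32S+1)\le33S^2$.

In particular, $Z_t$ is almost surely eventually constant. It then equals the set of states visited infinitely often, and the verdict is correct.

(2) For a fixed $w$, the verdict depends only on the components of $q_t$ and $q_{2t}$. Each changes fewer than $N$ times, and both are eventually the last component of the run. □

The lower bound rests on the next proposition. It puts no restriction on the hypotheses.

**Proposition 13.** *Let $L$ be ω-regular and not weak. There is a constant $c_L$ such that any prefix learner which $(\varepsilon,\delta)$-learns $\{L,\Sigma^\omega\setminus L\}$ under all sources with at most $s$ states uses*

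$$m\ge\frac{\log_2(s/c_L)}{24\,\varepsilon}$$

*examples.*

**Proof.** Take $u,v_0,v_1$ as in (1). Put $\beta=2^{-24\varepsilon m}$ and $k=\lceil4/\beta\rceil$. It suffices to make the learner fail on a source with $O(k)$ states, where the constant depends only on $L$.

An example is built from the following variables. It is *active* with probability $3\varepsilon$. If it is active, $y,b_1,\dots,b_k$ are independent uniform bits. Otherwise they all equal 1. Independently, $e_1,\dots,e_k\ge1$ are independent geometric variables, whose means are chosen below. Put

$$\pi_j=u\,v_{b_1}^{e_1}\cdots v_{b_j}^{e_j}.$$

We consider the following experiments, in all of which the label is $y$.

- In experiment $j$, for $1\le j\le k$, the string is $\pi_{j-1}v_y^\omega$ and the target is $L$.
- In the first final experiment, the string is $\pi_kv_y^\omega$ and the target is $L$.
- In the second final experiment, the string is $\pi_kv_{1-y}^\omega$ and the target is $\Sigma^\omega\setminus L$.

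The labels are correct by (1). Each distribution is emitted by a source with $O(k)$ states. The source remembers whether it is active, the number and the bit of the current block, and a position in $u$, $v_0$ or $v_1$.

Suppose that the learner succeeds on all such sources. Run all the experiments with the same $m$ independent copies of the variables and the same coins. Let $E_j$ be the event that the learner stops without reading beyond the prefixes $\pi_j$. Then $E_0\subseteq E_1\subseteq\dots\subseteq E_k$. Let $B$ be the event that at most $24\varepsilon m$ examples are active. By Markov's inequality, $\Pr[B]\ge7/8$.

We choose the means in order. Experiment $j$ does not involve $e_j$, and the learner stops in it with probability at least $7/8$. Let $F_j$ be the event that it stops there without reading beyond the prefixes $\pi_{j-1}v_y^{e_j}$. Take the mean of $e_j$ so large that $\Pr[F_j]\ge3/4$.

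The event $(F_j\cap B)\setminus E_{j-1}$ is determined by the variables other than the bits $b_j$. Given this event, $b_j=y$ holds in all examples with probability at least $\beta$, and then $E_j$ occurs. Therefore

$$\Pr[E_j]\ge\Pr[E_{j-1}]+\beta\,(5/8-\Pr[E_{j-1}]).$$

If $\Pr[E_k]<1/2$, each of the $k$ steps adds at least $\beta/8$, which is impossible. So $\Pr[E_k]\ge1/2$.

On $E_k$, the learner returns the same $H$ in both final experiments. Active strings have the same distribution in these two experiments, and the targets are complementary. The two errors of $H$ therefore add up to at least $3\varepsilon$. In one of the two experiments, the error exceeds $\varepsilon$ with probability at least $1/4>\delta$, a contradiction. □

**Proof of Theorem 11.** One of the automata recognizes the target, so the algorithm stops almost surely by Proposition 12. Let $h=2^{O(n^2)}$ be the number of automata, let $N=2^{O(n\log n)}$ bound their sizes, and put $K=33(sN)^2$.

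Fix one automaton $A$ and let $c_t=\sum_{j<t}D(A_j\ne A_{j+1})$, so that $c_t\le K$. Group the times $t$ according to the value of $\lfloor2c_t/\varepsilon\rfloor$. There are at most $2K/\varepsilon+1$ groups, and each is an interval. The probability that $A_t(w)$ is not constant over a given group is at most $\varepsilon/2$.

Suppose that some $A_t$ in a group has error greater than $\varepsilon$. Then, with probability at least $\varepsilon/2$, a random string is misclassified by *all* the verdicts of the group. So the probability that any of them agrees with all $m$ labels is at most $e^{-\varepsilon m/2}$. Summing over groups and automata, the algorithm fails with probability at most

$$h\,(2K/\varepsilon+1)\,e^{-\varepsilon m/2}.$$

This proves the upper bound.

For the lower bound, let $r=\lfloor(n-1)/2\rfloor$ and consider the $r^2$ strings $a^iba^jb^\omega$ with $0\le i,j<r$. Each is emitted by a source with at most $n$ states, so every distribution on them is in $\mathbb D_s$.

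Every set of these strings is in $\mathrm{Reg}_n$. To see this, take two chains of $a$-transitions $p_0\to\dots\to p_{r-1}$ and $q_{r-1}\to\dots\to q_0$, with $p_0$ initial. Add a marked state with a $b$-loop, entered from $q_0$ by $b$. Add a $b$-transition from $p_i$ to $q_j$ for each chosen string.

Lemma 10 now gives $m=\Omega((n^2+\log(1/\delta))/\varepsilon)$. The term $\log s$ comes from Proposition 13, applied to the strings with infinitely many $a$. This language and its complement are in $\mathrm{Reg}_2$. □

Algorithm 1 returns an automaton together with a horizon. In the limit, one obtains a Büchi automaton that is correct on the infinite strings themselves, without knowing $n$ or $s$.

**Theorem 14.** *The class of all ω-regular languages is identifiable from random prefixes.*

**Proof.** Enumerate the Büchi automata, each with an equivalent dpa. Stage $t$ begins when $t$ examples of length at least $2t$ have appeared, and uses the first $t$ of them. It outputs the first of the first $t$ automata whose verdict $A_t$ agrees with these examples, if there is one.

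Fix a dpa $A$ with language $H$. In the chain $(Y_t)$ above, the time to enter a bottom component has an exponential tail. So has the time to visit all states of such a component, from any of its states. Hence $D(A_t\ne H)$ decreases exponentially in $t$. By the Borel–Cantelli lemma, almost surely $A_t$ agrees with $H$ on the strings of stage $t$ for all large $t$.

If $D(H\ne L)=0$, the automaton thus passes all but finitely many stages. If $D(H\ne L)=\eta>0$, the strings of stage $t$ all miss the difference with probability $(1-\eta)^t$, which is summable. The automaton then fails all but finitely many stages. So the outputs converge to the first automaton with $D(H\ne L)=0$. □

### 4.3. On arbitrary distributions

We now allow any class and any distribution. We ask for finitary hypotheses, so that new strings are also classified from a prefix. As in the classical theory, learners are not required to be computable.

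**Theorem 15.** *A class $\mathbb L$ is $(\varepsilon,\delta)$-learnable from prefixes, under all distributions and with finitary hypotheses, if and only if its prefix dimension $d$ is finite. For $2\le d<\infty$, the least sufficient number of examples is*

$$\Theta\!\left(\frac{d+\log(1/\delta)}{\varepsilon}\right).$$

We use two published results.

**(A)** [3] There is an absolute constant $c$ with the following property. Take a class of VC dimension at most $d\ge1$, a target in the class, a distribution, and any rule that returns a member of the class agreeing with its sample. The majority vote of the outputs on three independent samples of size $r$ has expected error at most $cd/r$.

**(B)** [2, Theorem 2.1] Let $g(w;S)$ be a predictor that does not depend on the order of the sample $S$. Suppose that, in every sample labelled by a member of the class, at most $M$ examples are mispredicted from the others. Let $m$ be a multiple of 4, and let $S_j$ consist of the first $j$ of $m$ independent examples. With probability at least $1-\delta$, the average error of $g(\cdot\,;S_j)$ over $m/4\le j<m$ is $O((M+\log(2/\delta))/m)$.

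**Proof of Theorem 15.** *Lower bound.* Let $k\ge2$ satisfy the conditions of Lemma 9. Suppose that a learner succeeds with $m$ as in Lemma 10, and let $p$ be the distribution given there.

For $x\in(\Sigma^\omega)^k$ and $y\in\{0,1\}^k$, run the learner on $m$ examples $(x_i,y_i)$ whose indices are drawn from $p$. Let $\varphi_y(x)$ be the probability that it stops and returns $H$ with $p(\{i\mid H(x_i)\ne y_i\})\le\varepsilon$.

For fixed indices and coins, this happens on an open set of tuples $x$, because the learner reads finitely many letters and $H$ is finitary. By Fatou's lemma, $\varphi_y$ is lower semicontinuous. So $U_y=\{x\mid\varphi_y(x)>1-2\delta\}$ is open, and it contains $R_y$ since the learner succeeds.

By Lemma 9, some $x$ belongs to all the $U_y$. With this $x$ fixed, the learner is a rule that contradicts Lemma 10. This proves the lower bound, and the impossibility when $d$ is infinite.

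*Upper bound.* Replace $d$ by 2 if it is smaller. By Lemma 9 there are open sets $U_y\supseteq R_y$, for $y\in\{0,1\}^{d+1}$, with no common point.

For $x\in(\Sigma^\omega)^N$, let $V_t(x)$ be the set of $y\in\{0,1\}^N$ such that, for all $i_0<\dots<i_d$, the cylinder of depth $t$ around $(x_{i_0},\dots,x_{i_d})$ is contained in $U_{(y_{i_0},\dots,y_{i_d})}$. This set depends only on the prefixes of length $t$. Regard $V(x)=\bigcup_tV_t(x)$ as a class on the domain $\{1,\dots,N\}$. It contains the labelling of $x$ by the target, since the $U_y$ are open. Its VC dimension is at most $d$, since they have no common point.

Use the following rule for $V(x)$. Given the labels of some indices, find the least $t$ such that $V_t(x)$ has a member agreeing with them, and return the lexicographically first such member. When the labels come from the target, the rule reads finitely many letters.

Let $N\ge6$ and $r=\lfloor N/6\rfloor$. For $J\in\{1,\dots,N\}^{3r}$, let $h_J$ be the majority vote of the outputs of the rule on the three thirds of $J$. Apply (A) to the uniform distribution on the indices. On average over $J$, the labelling $h_J$ is wrong on at most $Ncd/r\le12cd$ indices. Each index $i$ is avoided by at least half of the sequences $J$. Hence

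$$\sum_{i=1}^N\Pr_J[\,h_J(i)\text{ is wrong}\mid J\text{ avoids }i\,]\le24cd.\tag{3}$$

For a sample $S$ of $N-1$ examples and a string $w$, define $g(w;S)$ as follows. Arrange the $N$ strings in each of the $N!$ orders. For each order, with $w$ in position $i$, collect the votes $h_J(i)$ of all $J$ avoiding $i$. Return the majority of all these votes. Ties are always resolved as 0, and $g$ is 0 when $N<6$ or when a search does not end.

The predictor $g$ does not use the label of $w$ or the order of $S$. It errs only if at least half of the votes are wrong. Averaging (3) over the orders shows that (B) applies with $M=48cd+5$.

Let $H$ be the majority vote of the $g(\cdot\,;S_j)$ for $m/4\le j<m$. Its error is at most twice their average error. So $m=O((d+\log(1/\delta))/\varepsilon)$ suffices.

Finally, fix a sample labelled by the target. For every $w$, all the searches defining $H(w)$ end, having read finite prefixes of $w$ and of the examples. By compactness of $\Sigma^\omega$, one length suffices for all $w$. The learner stops in the first round $t$ in which the searches end within $t$ letters for every possible $w[t]$. It returns $H$, which is finitary. □

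**Corollary 16.** *A finite class of ω-regular languages has finite prefix dimension if and only if all its members are weak. For $n\ge5$, the weak languages of $\mathrm{Reg}_n$ are learned from prefixes with $\Theta((n^2+\log(1/\delta))/\varepsilon)$ examples, the same order as when the infinite strings are seen in full.*

**Proof.** Suppose that a member $L$ is not weak. By (1), both $L$ and its complement are dense in $F=u\{v_0,v_1\}^\omega$. So every $R_y\cap F^k$ is dense in $F^k$. By induction, every $W(\pi)$ contains $F^k$, and the dimension is infinite.

Now suppose that the class is given by $h$ weak dpa with at most $N$ states. Let $U_y$ be the set of $k$-tuples labelled $y$ by some verdict $A_t$ of one of these automata. It is open, and it contains $R_y$ by Proposition 12(2). By the same proposition, a tuple lies in at most $h(1+2Nk)$ of these sets. This is less than $2^k$ for some $k=O(\log(2hN))$ and all larger $k$. By Lemma 9, the dimension is $O(\log(2hN))$.

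For the weak languages of $\mathrm{Reg}_n$, this is $O(n^2)$ by Proposition 1. The finite languages used in the proof of Theorem 11 are weak. They give the matching lower bound, even when the strings are seen in full. □

The obstruction does not come from the restriction to finitary hypotheses. By Proposition 13, no sample size suffices under all distributions to learn a non-weak ω-regular language and its complement, whatever hypotheses are allowed.

## 5. A polynomial algorithm for exact identification

We return to the criteria of [11], in which no distribution is involved. We use a special case of the three-valued monitors of [5].

**Definition 17.** A *monitor* is a complete accessible deterministic automaton with at most one accepting sink $\top$ and at most one rejecting sink $\bot$, such that every other state can reach both $\top$ and $\bot$. Its language is the set of infinite strings that never reach $\bot$. Its *latency* $h(M)$ is the maximum, over its states, of the expected number of uniformly random letters needed to reach a sink. Its *weight* is $r(M)=|M|+\lceil h(M)\rceil$, where $|M|$ is the number of states.

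A string is an existential positive prefix if and only if it does not lead to $\bot$. It is an existential negative prefix if and only if it does not lead to $\top$. The latency depends only on the language, and is computed in polynomial time by solving a linear system.

Monitors recognize exactly the ω-regular languages that are the closure of their interior. Indeed, the language of a monitor is closed, and each of its prefixes extends to one that leads to $\top$. Conversely, such a language has finitely many residuals. Each non-empty residual contains a cylinder, and each residual other than $\Sigma^\omega$ avoids one. So its automaton of residuals is a monitor, which recognizes it since it is closed.

**Theorem 18.** *Algorithm 2 runs in polynomial time and always returns a consistent monitor. The language of each monitor $M$ has a characteristic sample of size polynomial in $r(M)$. No algorithm has characteristic samples of size polynomial in $|M|$ alone.*

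Thus this whole class is identifiable in the limit from existential prefixes. Every subclass of polynomially bounded latency is identifiable from polynomial time and data, with monitors as hypotheses.

Call a string *$r$-decisive* if it leads every state of every monitor of weight at most $r$ to a sink. From any such state, $2r$ random letters reach a sink with probability at least $1/2$. There are $2^{O(r^2)}$ pairs of a monitor and a state. By a union bound, there is an increasing integer polynomial $\ell$, with $\ell(r)>r$, such that a random string of length $\ell(r)$ is $r$-decisive with probability at least $3/4$.

Say that $M$ is *much faster* than $M'$ if $2\ell(r(M))\le h(M')$. Say that $M$ *beats* $M'$ if it is much faster, or if neither is much faster than the other and $|M|<|M'|$. Two monitors cannot beat each other.

We need two facts on deterministic finite automata (dfa).

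- RPNI [18] builds a dfa from disjoint sets of positive and negative strings in polynomial time. Each regular language has a characteristic sample for RPNI of size polynomial in that of its minimal dfa.
- If the minimal complete dfa of $K$ has $n$ states, there is a set of strings of polynomial total length on which $K$ differs from every other language having a complete dfa with at most $n$ states [8,22].

**Algorithm 2.** ExistentialRPNI

```
Input:  a sample <S+, S->
Output: a monitor

for each suffix z of a string of the sample do
    P <- {w | wz in S+};  Q <- {w | wz in S-}
    if P and Q are disjoint then
        compute the minimal complete dfa equivalent to RPNI(P, Q)
        name ⊤ the state that accepts every string, if any
        name ⊥ the state that accepts no string, if any
        keep the result if it is a monitor consistent with the sample
if some kept monitor beats every inequivalent kept monitor then
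    return it
else
    return the monitor that skips as many letters as there are in the
    longest string of the sample, then goes to ⊤ on a and to ⊥ otherwise
```

**Proof of Theorem 18.** The running time is polynomial. The default monitor sends no string of the sample to a sink, so the output is always consistent.

Suppose that $z$ leads every state of a monitor $M'$ to a sink, and let $K(M')$ be the set of $w$ such that $wz$ leads to $\top$. This language has a dfa with $|M'|$ states. The string $wz$ is a positive prefix exactly when $w\in K(M')$, and a negative prefix exactly when $w\notin K(M')$. Moreover, $u$ leads to $\top$ exactly when $u\Sigma^*\subseteq K(M')$, and to $\bot$ exactly when $u\Sigma^*\cap K(M')=\emptyset$. So the algorithm turns the minimal dfa of $K(M')$ into a monitor equivalent to $M'$.

Let $M$ be a minimal monitor for the target, with $n$ states and latency $h$. Put $\rho=n+2\ell(r(M))$, and fix a $\rho$-decisive string $z$ of length $\ell(\rho)$. By the previous paragraph, the minimal dfa of $K(M)$ has exactly $n$ states. The characteristic sample has two parts, both of polynomial size.

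First, let $T$ consist of the empty string and the two sets given by the above facts for $K(M)$. Include $wz$, with its unique label, for each $w\in T$. On any consistent sample containing these strings, RPNI returns $K(M)$ for the suffix $z$. So $M$ is kept.

Second, let $r'$ be the largest positive integer with $2\ell(r')\le h$, if there is one. Take a state $q$ from which the expected time to reach a sink is $h$, and a string $u$ of length less than $n$ leading to $q$. For every $j$,

$$h\le j+h\cdot\Pr[\text{no sink is reached from }q\text{ within }j\text{ letters}].$$

For $j=\ell(r')$, this probability is therefore at least $1/2$. So some $r'$-decisive string $z'$ of length $\ell(r')$ does not lead $q$ to a sink. Include $uz'$ in both $S_+$ and $S_-$.

Let $M'$ be a monitor consistent with these strings and not equivalent to $M$. It is not much faster than $M$, for it would then have weight at most $r'$ and send $uz'$ to a sink. If $M$ does not beat $M'$, we must have $h(M')<2\ell(r(M))$ and $|M'|\le n$. Then $r(M')\le\rho$, so $z$ leads every state of $M'$ to a sink. The language $K(M')$ agrees with $K(M)$ on $T$, and hence equals it. This makes $M'$ equivalent to $M$, a contradiction.

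So $M$ beats every inequivalent kept monitor, and the output is equivalent to $M$.

For the last claim we use a counting argument in the manner of [10]. For $x\in\{a,b\}^k$, let $M_x$ wait for the first occurrence of the factor $x$, then go to $\top$ on $a$ and to $\bot$ on any other letter. These monitors have $k+3$ states and are pairwise inequivalent.

Suppose that all have characteristic samples of size at most $m<(2^k-1)/2$. Each sample contains at most $m$ factors of length $k$. Counting pairs, there are $x\ne x'$ such that neither occurs in the sample of the other. A string without the factor $x$ is both a positive and a negative prefix for $M_x$, and likewise for $x'$. So the union of the two samples is consistent with both monitors, and the algorithm would have to return both languages on it. □

## 6. Conclusion

What existential prefixes reveal depends on where they come from. From a finite-state stochastic system they suffice for every ω-regular language. Under arbitrary distributions, the prefix dimension governs what can be learned and predicted, and the weak languages form the ω-regular frontier. From arbitrary complete presentations, they still identify the ω-regular languages that are the closure of their interior. Several questions remain.

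- Theorem 11 bounds the number of runs. The length read depends on the source, and the search is exponential in $n$. The problem contains the learning of dfa, which is cryptographically hard [15], so efficient versions will require queries or restricted sources.
- The two bounds of Theorem 11 differ by the term $\log(1/\varepsilon)/\varepsilon$.
- Theorem 15 concerns hypotheses that classify from a prefix. We do not know a characterization, for general classes, when the hypothesis may inspect the whole string.
- Our learners rely on correct labels to decide when to stop reading. Their behavior under noisy labels remains to be studied.

## References

[1] N. Ackerman, J. Asilis, J. Di, C. Freer, J.-B. Tristan, On computable learning of continuous features, arXiv:2111.14630, 2021.

[2] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy, Optimal PAC bounds without uniform convergence, in: Proc. FOCS, 2023; arXiv:2304.09167.

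[3] I. Aden-Ali, M.M. Høgsgaard, K.G. Larsen, N. Zhivotovskiy, Majority-of-three: the simplest optimal learner?, in: Proc. COLT, 2024.

[4] D. Angluin, D. Fisman, Y. Shoval, Polynomial identification of ω-automata, in: Proc. TACAS, 2020.

[5] A. Bauer, M. Leucker, C. Schallhart, Runtime verification for LTL and TLTL, ACM Trans. Softw. Eng. Methodol. 20 (4) (2011).

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, J. ACM 36 (1989) 929–965.

[7] L. Bohn, C. Löding, Constructing deterministic parity automata from positive and negative examples, TheoretiCS 3 (2024); arXiv:2302.11043.

[8] T.S. Chow, Testing software design modeled by finite-state machines, IEEE Trans. Software Eng. 4 (1978) 178–187.

[9] P. Daca, T.A. Henzinger, J. Křetínský, T. Petrov, Faster statistical model checking for unbounded temporal properties, ACM Trans. Comput. Logic 18 (2) (2017).

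[10] C. de la Higuera, Characteristic sets for polynomial grammatical inference, Mach. Learning 27 (1997) 125–138.

[11] C. de la Higuera, J.C. Janodet, Inference of ω-languages from prefixes, Theoret. Comput. Sci. 313 (2004) 295–312.

[12] V. Delle Rose, A. Kozachinskiy, C. Rojas, T. Steifer, Find a witness or shatter: the landscape of computable PAC learning, in: Proc. COLT, 2023; arXiv:2302.04731.

[13] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant, A general lower bound on the number of examples needed for learning, Inform. and Comput. 82 (1989) 247–261.

[14] J. Esparza, V. Grande, Black-box testing liveness properties of partially observable stochastic systems, in: Proc. ICALP, 2023; arXiv:2303.03292.

[15] M. Kearns, L. Valiant, Cryptographic limitations on learning Boolean formulae and finite automata, J. ACM 41 (1994) 67–95.

[16] C. Löding, I. Walukiewicz, Minimal history-deterministic co-Büchi automata: congruences and passive learning, in: Proc. LICS, 2025; arXiv:2505.14304.

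[17] O. Maler, A. Pnueli, On the learnability of infinitary regular sets, Inform. and Comput. 118 (1995) 316–326.

[18] J. Oncina, P. García, Identifying regular languages in polynomial time, in: Advances in Structural and Syntactic Pattern Recognition, World Scientific, 1992, pp. 99–108.

[19] N. Piterman, From nondeterministic Büchi and Streett automata to deterministic parity automata, Log. Methods Comput. Sci. 3 (3) (2007).

[20] T.F. Sterkenburg, On characterizations of learnability with computable learners, in: Proc. COLT, 2022; arXiv:2202.05041.

[21] L. Valiant, A theory of the learnable, Comm. ACM 27 (1984) 1134–1142.

[22] M.P. Vasilevskii, Failure diagnosis of automata, Cybernetics 9 (1973) 653–665.

[23] K. Wagner, On ω-regular sets, Inform. and Control 43 (1979) 123–177.

[24] C. Yang, M.L. Littman, M. Carbin, On the (in)tractability of reinforcement learning for LTL objectives, in: Proc. IJCAI, 2022.
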